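\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}
\newcommand{\re}{\mathrm{e}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\tlambda}{\tilde{\lambda}}
\newcommand{\td}{\tilde{d}}
\newcommand{\tB}{\widetilde{B}}
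\newcommand{\fnorm}[1]{\left\|#1\right\|_{\mathrm{F}}}
\newcommand{\onorm}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\pnorm}[1]{\left\|#1\right\|_{S_p}}

\title{On H\"older sections of the Schur-Horn mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Schur-Horn theorem determines which pairs of vectors occur as the eigenvalues and the diagonal of a symmetric (Hermitian) matrix. Chen and Li proved that each small admissible change of the eigenvalues is realized by a nearby matrix with the same diagonal. We show that a single continuous map realizes all admissible changes of both vectors. Through every symmetric (Hermitian) matrix there passes a section that is defined on all admissible pairs and is H\"older continuous with exponent $1/2$ on bounded sets. With the data measured in $\ell^1$, we obtain explicit estimates that involve neither the given matrix nor its dimension. The Frobenius estimate depends on the $\ell^1$ norm of the eigenvalues. The estimates for entries and rows depend on the width of the spectrum, and the leading constant for entries is optimal. We also prove that the width alone cannot control a section in the Frobenius norm, or in any Schatten norm of finite exponent. For projections of large rank $r$ in sufficiently high dimension, every section has Frobenius H\"older constant at least of order $\sqrt{\log r}$.
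\end{abstract}

\section{Introduction}

The Schur-Horn theorem underlies the construction of correlation matrices, frames and quantum states with a prescribed spectrum. In such problems the prescribed data often vary, and one would like the matrix to vary with them in a controlled way. This paper studies how regularly the matrix can be chosen when one of its values is fixed in advance.

Throughout, $\bbF$ is $\bbR$ or $\bbC$, and $\calH_n$ is the space of self-adjoint $n\times n$ matrices over $\bbF$. When $\bbF=\bbR$, ``unitary'' means orthogonal. We write $\lambda(B)$ for the eigenvalues of $B$ in non-increasing order, $\diag(B)$ for its diagonal, and $\diag(x)$ for the diagonal matrix with entries $x$.

\begin{definition}[Majorization]
Let $x^\downarrow$ denote the non-increasing rearrangement of $x\in\bbR^n$. We write $d\prec\lambda$ if
\[
\sum_{i=1}^k d_i^\downarrow\le\sum_{i=1}^k\lambda_i^\downarrow\quad(1\le k<n)
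\qquad\text{and}\qquad
\sum_{i=1}^n d_i=\sum_{i=1}^n\lambda_i .
\]
\end{definition}

This relation is written $\lambda\prec d$ in \cite{ChenLi}. The theorem has two halves:
\begin{itemize}
\item (Schur \cite{Schur}) Every $B\in\calH_n$ satisfies $\diag(B)\prec\lambda(B)$.
\item (Horn \cite{Horn}) If $d\prec\lambda$, then some $B\in\calH_n$ has eigenvalues $\lambda$ and diagonal $d$.
\end{itemize}

Chen and Li \cite{ChenLi} defined the Schur-Horn mapping, which for a fixed diagonal sends a spectrum to the set of matrices realizing it. Their main theorem says that, given $A\in\calH_n$, every admissible $O(\veps)$ perturbation of $\lambda(A)$ is realized by a matrix with the same diagonal at distance $O(\veps^{1/2})$ from $A$. The implied constant depends on $A$, and each perturbation is corrected separately. Tam \cite{Tam} recently proved a local square-root estimate for perturbations of the diagonal, for a fixed spectrum over $\bbC$. He also lifted semialgebraic paths of diagonals to continuous unitary paths with prescribed endpoints. He points out that his estimate is pointwise and does not provide a H\"older choice of representatives, even on a neighborhood.

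Pointwise estimates for projections with constant diagonal are the subject of the Paulsen problem; see \cite{KLLR,HM} and the optimal-order complex bound of Mixon, Needham and Shonkwiler \cite{MNS}. Measurable choices of a matrix with given diagonal were constructed by Bownik and Szyszkowski \cite{BS}. For a fixed spectrum, a continuous choice through a \emph{generic} matrix, without estimates, is essentially contained in Atiyah's description of torus orbit closures \cite{Atiyah}.

\subsection{Contribution}

By the Schur-Horn theorem, the map $\pi(B)=(\lambda(B),\diag(B))$ sends $\calH_n$ onto the closed convex cone
\[
\calC_n=\{(\lambda,d)\in\bbR^n\times\bbR^n:\ \lambda_1\ge\dots\ge\lambda_n,\ d\prec\lambda\}.
\]

\begin{definition}[Schur-Horn Section]
A section is a map $\Phi:\calC_n\to\calH_n$ such that $\Phi(\lambda,d)$ always has eigenvalues $\lambda$ and diagonal $d$. It passes through $A$ if $\Phi(\pi(A))=A$.
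\end{definition}

For fixed $d$, a section selects one matrix from each value of the Schur-Horn mapping. Our main result gives a H\"older section through every matrix, with no assumption of irreducibility, simple spectrum or strict majorization.

\begin{theorem}\label{thm:main}
Through every $A\in\calH_n$ there passes a section $\Phi$ with the following property. For any $(\lambda,d),(\tlambda,\td)\in\calC_n$, put
\[
E=\Phi(\tlambda,\td)-\Phi(\lambda,d),\qquad
\delta=\|\tlambda-\lambda\|_1+\|\td-d\|_1,\qquad
\omega=\lambda_1-\lambda_n .
\]
Then
\begin{align}
\fnorm{E}&\le\sqrt{5\|\lambda\|_1\,\delta}+\delta,\label{eq:frob}\\
\max_{i,j}|E_{ij}|&\le\sqrt{\omega\delta/2}+2\delta,\label{eq:entry}\\
\max_i\|Ee_i\|_2&\le\sqrt{8\omega\delta}+\delta,\label{eq:row}\\
\onorm{E}&\le\sqrt{8\log(6n)\,\omega\delta}+\delta.\label{eq:op}
\end{align}
\end{theorem}

Here $e_i$ are the coordinate vectors and $\onorm{\cdot}$ is the operator norm. Taking $(\lambda,d)=\pi(A)$ and $\td=d$ in \eqref{eq:frob} recovers the theorem of Chen and Li, with an explicit constant and no smallness condition. The main gain is that the estimates compare \emph{any two} corrected matrices, however far they are from $A$. For example, on positive semidefinite matrices of trace one, \eqref{eq:frob} reads $\fnorm{E}\le\sqrt{5\delta}+\delta$ in every dimension. The exponent $1/2$ in all four estimates and the leading constant in \eqref{eq:entry} are optimal (Remark~\ref{rem:sharp}).

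Estimates \eqref{eq:entry} and \eqref{eq:row} involve only the width $\omega$, so it is natural to ask whether $\omega$ can replace $\|\lambda\|_1$ in \eqref{eq:frob}. Our second result shows that it cannot, even if no matrix is prescribed. Let $\pnorm{\cdot}$ denote the Schatten $p$-norm, so that $p=2$ is the Frobenius norm.

\begin{theorem}\label{thm:lower}
Fix $2\le p<\infty$. For every sufficiently large $r$ there is $n_0$ such that the following holds for $n\ge n_0$. Let $\lambda\in\bbR^n$ consist of $r$ ones followed by zeros. For every section $\Phi$, continuous or not, there are $d,\td\prec\lambda$ with entries in $\{0,1/2\}$ such that
\[
\|\td-d\|_1=1
\qquad\text{and}\qquad
\pnorm{\Phi(\lambda,\td)-\Phi(\lambda,d)}\ge\frac{(\log r)^{1/p}}{400}.
\]
\end{theorem}

Since $\omega=\delta=1$ in this theorem, no function of $\omega$ and $\delta$ alone can bound $\pnorm{E}$ for sections in all dimensions. The obstruction concerns a simultaneous choice of matrices. It says nothing against dimension-free bounds for a single correction, such as that of \cite{MNS}, which in its setting is better than what \eqref{eq:frob} gives.

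Two corollaries follow from Theorem~\ref{thm:main}. The first supplies a global H\"older choice of eigenvectors, the point left aside in \cite{Tam}.

\begin{corollary}\label{cor:unitary}
Fix a non-increasing $\lambda\in\bbR^n$, let $\Lambda=\diag(\lambda)$, and let $U_0$ be unitary, with $d^0=\diag(U_0\Lambda U_0^*)$. There is a map $d\mapsto U(d)$ from $\{d:d\prec\lambda\}$ to the unitary matrices over $\bbF$ such that $U(d^0)=U_0$ and $\diag(U(d)\Lambda U(d)^*)=d$. It is H\"older continuous with exponent $1/2$, with a constant depending on $\lambda$.
\end{corollary}

The second concerns positive trace-class operators on $\ell^2(\mathbb N)$, whose diagonals were described by Arveson and Kadison \cite{AK}. For such an operator $B$, let $\lambda(B)$ list its positive eigenvalues in non-increasing order, followed by zeros if there are finitely many. Let $\calC_\infty$ be the set of all pairs $\pi(B)=(\lambda(B),\diag(B))$.

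\begin{corollary}\label{cor:infinite}
Through every positive trace-class operator there passes a section from $\calC_\infty$ to the positive trace-class operators that satisfies \eqref{eq:frob}--\eqref{eq:row} with $\omega=\lambda_1$.
\end{corollary}

Our construction rescales the coordinates of the eigenspaces of $A$. This is the torus action used in \cite{Atiyah}, and we reach the prescribed diagonal with a log-determinant potential as in Barthe \cite{Barthe}. Hamilton and Moitra \cite{HM} observed that a diagonal scaling moves the squared coordinates of all vectors in the same direction, so their contributions do not cancel. Lemma~\ref{lem:monotone} is a form of their observation. We apply it to all nested eigenspaces and their complements at once, and turn it into dimension-free estimates. The use of Ramsey's theorem in Theorem~\ref{thm:lower} is borrowed from lower bounds for memoryless task assignment \cite{SW,BKPTW}.

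\subsection{Applications}

Let $T$ be a topological space, and let $\gamma:T\to\calC_n$ be continuous with $\gamma(t_0)=\pi(A)$. Then $\Phi\circ\gamma$ is a continuous family of matrices with the prescribed eigenvalues and diagonals, equal to $A$ at $t_0$. Thus every continuous path, and every family with several parameters, lifts from any initial matrix over either field. Unlike \cite{Tam}, we prescribe one matrix and not two.

The motivation in \cite{ChenLi} is optimization on the oblique manifold
\[
\mathcal{OB}(n,k)=\{X\in\bbF^{n\times k}:\diag(X^*X)=\mathbf 1\},\qquad k\le n .
\]
Write a point of it as $X=W(X^*X)^{1/2}$ with $W^*W=I$, and let $\Phi$ be the section through $X^*X$. For non-increasing $\mu\ge0$ with sum $k$, set
\[
X(\mu)=W\,\Phi(\mu,\mathbf 1)^{1/2}.
\]
This is a continuous family in $\mathcal{OB}(n,k)$ that contains $X$, and $X(\mu)$ has squared singular values $\mu$. Hence, for an objective depending only on singular values, every descent path in $\mu$ is realized by a continuous descent path on the manifold.

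\subsection{Organization}

Section~\ref{sec:pairs} proves the estimates for a diagonal scaling of a family of vectors. Section~\ref{sec:generic} uses them to construct sections through generic matrices. Section~\ref{sec:general} treats arbitrary matrices and proves Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, using a proposition established in Appendix~\ref{app:shift}. Section~\ref{sec:conclusion} concludes.

\section{Estimates for Scaling Pairs}\label{sec:pairs}

We begin with a setting in which no eigenvalues appear.

\begin{definition}[Scaling Pair]
Let $x\in\bbR^n$. Matrices $F,G\in\bbF^{n\times m}$ form a scaling pair for $x$ if corresponding columns have equal Euclidean norms and there are $s_1,\dots,s_m\in\bbR$ with
\[
G_{i\alpha}=\re^{x_i-s_\alpha}F_{i\alpha}\qquad\text{for all }i,\alpha .
\]
\end{definition}

Fix such a pair, and set
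\[
Z=GG^*-FF^*,\qquad M=GG^*+FF^*,\qquad \veps=\|\diag(Z)\|_1 .
\]
We will bound all of $Z$ in terms of its diagonal. Define
\[
H=\frac{G+F}{\sqrt2},\qquad R=\frac{G-F}{\sqrt2},\qquad
t_{i\alpha}=\tanh\frac{x_i-s_\alpha}{2},\qquad w_{i\alpha}=|H_{i\alpha}|^2|t_{i\alpha}| .
\]
Then $R_{i\alpha}=t_{i\alpha}H_{i\alpha}$, $Z=HR^*+RH^*$ and $M=HH^*+RR^*$. In particular,
\begin{equation}\label{eq:ZM}
Z_{ij}=\sum_\alpha H_{i\alpha}\overline{H_{j\alpha}}\,(t_{i\alpha}+t_{j\alpha}),
\qquad
M_{jj}=\sum_\alpha|H_{j\alpha}|^2(1+t_{j\alpha}^2).
\end{equation}

\begin{lemma}\label{lem:monotone}
Every non-decreasing function $\varphi:\bbR\to[-1,1]$ satisfies
\begin{equation}\label{eq:monotone}
\sum_{i,\alpha}w_{i\alpha}\,|\varphi(x_i)-\varphi(s_\alpha)|\le\veps/2 .
\end{equation}
Consequently, for each $i$,
\begin{equation}\label{eq:onerow}
\sum_\alpha|R_{i\alpha}|^2\le\sum_\alpha w_{i\alpha}\le\veps/2 .
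\end{equation}
\end{lemma}

\begin{proof}
We have $2|H_{i\alpha}|^2t_{i\alpha}=|G_{i\alpha}|^2-|F_{i\alpha}|^2$. Summing over $i$ gives $0$, and summing over $\alpha$ gives $Z_{ii}$. The product $t_{i\alpha}(\varphi(x_i)-\varphi(s_\alpha))$ is nonnegative. Hence the left side of \eqref{eq:monotone} equals
\[
\sum_{i,\alpha}|H_{i\alpha}|^2t_{i\alpha}\bigl(\varphi(x_i)-\varphi(s_\alpha)\bigr)
=\frac12\sum_i\varphi(x_i)Z_{ii}\le\frac{\veps}{2}.
\]
For \eqref{eq:onerow}, take $\varphi(\xi)=\sgn(\xi-x_i)$, with $\sgn0=0$, and keep only row $i$. Note that $w_{i\alpha}=0$ when $s_\alpha=x_i$, and that $|t_{i\alpha}|<1$.
\end{proof}

The four estimates in Theorem~\ref{thm:main} come from different choices of $\varphi$.

\begin{lemma}\label{lem:pair}
Every scaling pair satisfies $\fnorm{Z}^2\le\frac52\tr(M)\,\veps$. If $M=\omega I$, then also
\[
\max_{i,j}|Z_{ij}|\le\sqrt{\omega\veps/2}+\veps,\qquad
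\max_i\|Ze_i\|_2\le\sqrt{8\omega\veps},\qquad
\onorm{Z}\le\sqrt{8\log(6n)\,\omega\veps}.
\]
\end{lemma}

\begin{proof}
Put $\tau_{ij}=\tanh((x_i-x_j)/2)$. The subtraction formula for $\tanh$ gives
\begin{equation}\label{eq:tanh}
\tau_{ij}(1-t_{i\alpha}t_{j\alpha})=t_{i\alpha}-t_{j\alpha}.
\end{equation}

\emph{Part 1: the Frobenius norm.}
Since $\tau_{ji}=-\tau_{ij}$, formula \eqref{eq:ZM} gives $Z=Y+Y^*$, where
\[
Y_{ij}=\sum_\alpha H_{i\alpha}\overline{H_{j\alpha}}\,(\tau_{ij}+t_{j\alpha}).
\]
By \eqref{eq:tanh} and the inequality $1+a\le\frac54(1+a^2)$,
\[
|\tau_{ij}+t_{j\alpha}|
=\frac{|t_{i\alpha}|(1-t_{j\alpha}^2)}{1-t_{i\alpha}t_{j\alpha}}
\le|t_{i\alpha}|(1+|t_{j\alpha}|)
\le\tfrac54|t_{i\alpha}|(1+t_{j\alpha}^2).
\]
Also $\tau_{ij}+t_{j\alpha}=\varphi_j(x_i)-\varphi_j(s_\alpha)$ for $\varphi_j(\xi)=\tanh((\xi-x_j)/2)$. Multiplying these two descriptions,
\[
|\tau_{ij}+t_{j\alpha}|^2\le\tfrac54(1+t_{j\alpha}^2)\,|t_{i\alpha}|\,|\varphi_j(x_i)-\varphi_j(s_\alpha)| .
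\]
The Cauchy-Schwarz inequality and \eqref{eq:ZM} now give
\[
|Y_{ij}|^2\le\tfrac54M_{jj}\sum_\alpha w_{i\alpha}|\varphi_j(x_i)-\varphi_j(s_\alpha)| .
\]
Sum over $i$ using \eqref{eq:monotone}, and then over $j$. We obtain $\fnorm{Y}^2\le\frac58\tr(M)\veps$, and $\fnorm Z\le2\fnorm Y$ proves the first claim.

From now on $M=\omega I$, so $\onorm H\le\sqrt\omega$ and $\onorm R\le\sqrt\omega$.

\emph{Part 2: entries.}
If $x_i=x_j$, then $t_{i\alpha}=t_{j\alpha}$, and \eqref{eq:onerow} gives $|Z_{ij}|\le2\sum_\alpha\sqrt{w_{i\alpha}w_{j\alpha}}\le\veps$. Otherwise we may assume $x_i>x_j$. Let $c=(x_i+x_j)/2$, and take $\varphi=-1$ on $(-\infty,c]$ and $\varphi=1$ on $(c,\infty)$. Then \eqref{eq:monotone} yields
\[
\sum_{s_\alpha\le c}w_{i\alpha}+\sum_{s_\alpha>c}w_{j\alpha}\le\veps/4 .
\]
For $s_\alpha\le c$ we have $|t_{j\alpha}|\le|t_{i\alpha}|$, so $|t_{i\alpha}+t_{j\alpha}|\le|t_{i\alpha}|^{1/2}+|t_{i\alpha}t_{j\alpha}|^{1/2}$. For $s_\alpha>c$ the same holds with $i$ and $j$ exchanged. Therefore
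\begin{align*}
|Z_{ij}|&\le\sum_{s_\alpha\le c}\sqrt{w_{i\alpha}}\,|H_{j\alpha}|
+\sum_{s_\alpha>c}\sqrt{w_{j\alpha}}\,|H_{i\alpha}|
+\sum_\alpha\sqrt{w_{i\alpha}w_{j\alpha}}\\
&\le\sqrt{(\veps/4)(M_{ii}+M_{jj})}+\veps/2=\sqrt{\omega\veps/2}+\veps/2 .
\end{align*}

\emph{Part 3: rows.}
By \eqref{eq:tanh}, $t_{i\alpha}+t_{j\alpha}=2t_{i\alpha}-\tau_{ij}(1-t_{i\alpha}t_{j\alpha})$. Since $HH^*-RR^*=\omega I-2RR^*$ and $\tau_{ii}=0$, it follows that
\[
Z_{ij}=2(RH^*)_{ij}-\tau_{ij}(HH^*-RR^*)_{ij}=2(RH^*)_{ij}+2\tau_{ij}(RR^*)_{ij}.
\]
By \eqref{eq:onerow} and $|\tau_{ij}|\le1$, the $i$-th row of $Z$ has norm at most $2\sqrt{\veps/2}\,(\onorm H+\onorm R)\le\sqrt{8\omega\veps}$. As $Z$ is self-adjoint, the same holds for its columns.

\emph{Part 4: the operator norm.}
Let $u$ be a unit vector. Put $\nu_l=|u_l|^2+1/n$, so that $\sum_l\nu_l=2$, and take
\[
\varphi(\xi)=\tfrac12\sum_l\nu_l\sgn(\xi-x_l).
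\]
Fix $\alpha$, and list the indices with $x_i>s_\alpha$ as $i_1,i_2,\dots$ in non-decreasing order of $x_i$. Write $\sigma_k=\nu_{i_1}+\dots+\nu_{i_k}\in[1/n,2]$. Then $\varphi(x_{i_k})-\varphi(s_\alpha)\ge\sigma_k/2$. Since $\nu_{i_k}/\sigma_k\le\log(\sigma_k/\sigma_{k-1})$ for $k\ge2$,
\[
\sum_{i:\,x_i>s_\alpha}\frac{|u_i|^2}{|\varphi(x_i)-\varphi(s_\alpha)|}
\le2\sum_k\frac{\nu_{i_k}}{\sigma_k}\le2\bigl(1+\log(2n)\bigr)\le2\log(6n).
\]
The indices with $x_i<s_\alpha$ obey the same bound, and those with $x_i=s_\alpha$ have $R_{i\alpha}=0$. Using $|R_{i\alpha}|^2\le w_{i\alpha}$ and the Cauchy-Schwarz inequality,
\[
|(R^*u)_\alpha|^2\le4\log(6n)\sum_iw_{i\alpha}|\varphi(x_i)-\varphi(s_\alpha)| .
\]
Summing over $\alpha$ gives $\|R^*u\|_2^2\le2\veps\log(6n)$. Finally,
\[
|u^*Zu|\le2\|H^*u\|_2\|R^*u\|_2\le\sqrt{8\log(6n)\,\omega\veps}.\qedhere
\]
\end{proof}

\section{Schur-Horn Sections through Generic Matrices}\label{sec:generic}

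Fix a unitary matrix $U$, and let $U_k$ consist of its first $k$ columns. For $x\in\bbR^n$, put $D_x=\diag(\re^{x_1},\dots,\re^{x_n})$, and let $Q(x)$ be the unitary matrix obtained by applying the Gram-Schmidt process to the columns of $D_xU$. Let $P_k(x)$ be the orthogonal projection onto the range of $D_xU_k$. For a non-increasing vector $\lambda$ with gaps $\gamma_k=\lambda_k-\lambda_{k+1}\ge0$, define
\begin{equation}\label{eq:B}
B(\lambda,x)=Q(x)\diag(\lambda)Q(x)^*=\lambda_nI+\sum_{k=1}^{n-1}\gamma_kP_k(x).
\end{equation}
Let $\Sigma_U\subset\calH_n$ be the closure of the set of all matrices $B(\lambda,x)$, with both $\lambda$ and $x$ varying. It contains $B(\lambda,0)=U\diag(\lambda)U^*$. We will show that $\pi$ is always injective on $\Sigma_U$, and that for generic $U$ it maps $\Sigma_U$ onto $\calC_n$.

\begin{lemma}\label{lem:injective}
Let $U$ be any unitary matrix, and let $B,\tB\in\Sigma_U$ have data $\pi(B)=(\lambda,d)$ and $\pi(\tB)=(\tlambda,\td)$. Then $E=\tB-B$ satisfies \eqref{eq:frob}--\eqref{eq:op}. In particular, $\pi$ is injective on $\Sigma_U$.
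\end{lemma}

\begin{proof}
By continuity we may assume $B=B(\lambda,x)$ and $\tB=B(\tlambda,y)$. We first estimate
\[
Z=B(\lambda,y)-B(\lambda,x)=\sum_k\gamma_k\bigl(P_k(y)-P_k(x)\bigr).
\]
The matrix $D=D_{y-x}$ maps $\ran P_k(x)$ bijectively onto $\ran P_k(y)$. A singular value decomposition of this restriction gives orthonormal bases $(f_\alpha)$ and $(g_\alpha)$ of these spaces such that $Df_\alpha$ is a positive multiple of $g_\alpha$. Taken as columns, they form a scaling pair $(F_k,G_k)$ for $y-x$ with
\[
F_kF_k^*=P_k(x),\qquad G_kG_k^*=P_k(y).
\]
Since $D$ is self-adjoint, it also maps $\ker P_k(y)$ bijectively onto $\ker P_k(x)$. This gives a second scaling pair $(F_k',G_k')$ for the same vector $y-x$, with
\[
F_k'F_k'^*=I-P_k(y),\qquad G_k'G_k'^*=I-P_k(x).
\]
Choose $\theta_k\in[0,1]$. Multiply the first pair by $\sqrt{\theta_k\gamma_k}$ and the second by $\sqrt{(1-\theta_k)\gamma_k}$, and concatenate the columns over all $k$. The result is a scaling pair $(F,G)$ with $GG^*-FF^*=Z$ and
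\[
M=\sum_k\gamma_k\Bigl[\theta_k\bigl(P_k(x)+P_k(y)\bigr)+(1-\theta_k)\bigl(2I-P_k(x)-P_k(y)\bigr)\Bigr].
\]
We use two choices of the weights.
\begin{enumerate}
\item[(i)] If $\theta_k=1$ for $k\le n/2$ and $\theta_k=0$ otherwise, then
\[
\tr M=2\sum_k\gamma_k\min(k,n-k)=2\sum_{a\le n/2}(\lambda_a-\lambda_{n+1-a})\le2\|\lambda\|_1 .
\]
\item[(ii)] If every $\theta_k=1/2$, then $M=\sum_k\gamma_kI=\omega I$.
\end{enumerate}

It remains to change the eigenvalues. We have $E=Z+Z'$ with $Z'=Q(y)\diag(\tlambda-\lambda)Q(y)^*$. The trace norm of $Z'$ is $\|\tlambda-\lambda\|_1$. It dominates $\|\diag(Z')\|_1$ and each of the four norms in \eqref{eq:frob}--\eqref{eq:op}. Thus those four norms of $Z'$ are at most $\delta$, and
\[
\veps=\|\diag(Z)\|_1\le\|\td-d\|_1+\|\diag(Z')\|_1\le\delta .
\]
Lemma~\ref{lem:pair} now gives \eqref{eq:frob} from (i), and \eqref{eq:entry}--\eqref{eq:op} from (ii).
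\end{proof}

\begin{definition}[Generic Matrix]
An invertible matrix is generic if, for every $k$, all $k\times k$ minors of its first $k$ columns are nonzero.
\end{definition}

\begin{proposition}\label{prop:generic}
If $U$ is a generic unitary matrix, then $\pi:\Sigma_U\to\calC_n$ is a bijection. Its inverse $\Phi_U$ is a section that satisfies \eqref{eq:frob}--\eqref{eq:op} and passes through $U\diag(\lambda)U^*$ for every non-increasing $\lambda$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:injective}, only surjectivity needs proof. Fix $(\lambda,d)\in\calC_n$ and define
\[
\psi(x)=\lambda_n\sum_ix_i+\frac12\sum_{k=1}^{n-1}\gamma_k\log\det(U_k^*D_x^2U_k)-\sum_id_ix_i .
\]
Since $P_k(x)=D_xU_k(U_k^*D_x^2U_k)^{-1}U_k^*D_x$, differentiation gives
\[
\nabla\psi(x)=\diag(B(\lambda,x))-d .
\]
By the Cauchy-Binet formula and genericity, there are constants $c_k>0$ such that, for all $x$,
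\[
\det(U_k^*D_x^2U_k)\ge c_k\exp\bigl(2(x_1^\downarrow+\dots+x_k^\downarrow)\bigr).
\]
Hence, for a constant $C$ independent of $x$,
\[
\psi(x)\ge\sum_i\lambda_ix_i^\downarrow-\sum_id_ix_i-C
\ge\sum_i(\lambda_i-d_i^\downarrow)x_i^\downarrow-C\ge-C .
\]
The second step is the rearrangement inequality. The third follows from $d\prec\lambda$ by summation by parts.

For $\eta>0$, the function $\psi(x)+\eta(1+\|x\|_2^2)^{1/2}$ therefore attains its minimum at some $x^{(\eta)}$, and $\|\nabla\psi(x^{(\eta)})\|_2\le\eta$. The matrices $B(\lambda,x^{(\eta)})$ are bounded. Any of their limit points as $\eta\to0$ lies in $\Sigma_U$ and has data $(\lambda,d)$.
\end{proof}

\section{Schur-Horn Sections through Arbitrary Matrices}\label{sec:general}

For a nongeneric $U$, such as the identity, $\pi(\Sigma_U)$ may be a small part of $\calC_n$. However, the estimates in Proposition~\ref{prop:generic} do not depend on the size of the minors. We can therefore take a limit of the sections themselves.

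\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A=U\Lambda U^*$ with $\Lambda=\diag(\lambda(A))$. Generic matrices are dense in $\bbF^{n\times n}$, because they are defined by the nonvanishing of finitely many nonzero polynomials. The Gram-Schmidt process is continuous on invertible matrices and fixes unitary ones. It also preserves genericity, since it multiplies on the right by an invertible upper triangular matrix. Hence there are generic unitary matrices $U^{(m)}\to U$.

Let $\Phi_m=\Phi_{U^{(m)}}$. We have $\fnorm{\Phi_m(\lambda,d)}=\|\lambda\|_2$, and by \eqref{eq:frob} the maps $\Phi_m$ are equicontinuous on compact subsets of $\calC_n$. By the Arzel\`a-Ascoli theorem, a subsequence converges uniformly on compact subsets to a map $\Phi$. Since $\pi$ is continuous, $\Phi$ is a section, and it inherits \eqref{eq:frob}--\eqref{eq:op}. Finally, the matrices $A_m=U^{(m)}\Lambda U^{(m)*}$ converge to $A$ and satisfy $\Phi_m(\pi(A_m))=A_m$. Passing to the limit gives $\Phi(\pi(A))=A$.
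\end{proof}

\begin{remark}\label{rem:sharp}
Let $\lambda=d=\td=(\omega,0)$ and $\tlambda=(\omega+t,-t)$ with $\omega,t>0$, so that $\delta=2t$. The first pair forces the matrix $\diag(\omega,0)$. For the second pair, the determinant forces an off-diagonal entry of modulus $\sqrt{t(\omega+t)}$. Thus every section has
\[
|E_{12}|\ge\sqrt{\omega\delta/2},\qquad \fnorm E\ge\sqrt{\|\lambda\|_1\delta}.
\]
Letting $t\to0$ shows that the exponent in all four estimates, and the leading constant in \eqref{eq:entry}, cannot be improved.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:unitary}]
For matrices $B,B'$ with eigenvalues $\lambda$, set
\[
T(B,B')=\sum_l\Pi_l(B')\Pi_l(B),
\]
where $\Pi_l$ are the spectral projections for the distinct eigenvalues. Each $\Pi_l(B)$ is a fixed polynomial in $B$, and $T(B,B)=I$. Hence there is $\eta>0$ such that $\onorm{T-I}\le1/2$ whenever $\fnorm{B-B'}\le\eta$. On this set of pairs, $W(B,B')=T(T^*T)^{-1/2}$ is unitary and Lipschitz. Since $B'T=TB$, the matrix $T^*T$ commutes with $B$, and so $WBW^*=B'$.

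Let $\Phi$ be the section of Theorem~\ref{thm:main} through $U_0\Lambda U_0^*$, and put
\[
B_j(d)=\Phi\bigl(\lambda,\,d^0+\tfrac jN(d-d^0)\bigr),\qquad 0\le j\le N .
\]
By \eqref{eq:frob}, we can choose $N$, depending only on $\lambda$, so that consecutive matrices are within $\eta$ for every $d\prec\lambda$. Define
\[
U(d)=W(B_{N-1}(d),B_N(d))\cdots W(B_0(d),B_1(d))\,U_0 .
\]
Each factor is H\"older with exponent $1/2$ in $d$. Moreover $U(d^0)=U_0$ and $U(d)\Lambda U(d)^*=\Phi(\lambda,d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Let $A$ be the given operator. For a positive trace-class $B$, let $B_m$ be its leading $m\times m$ block, padded with zeros. The min-max principle gives $\lambda_j(B_m)\le\lambda_j(B)$ for all $j$. Hence the $\ell^1$ distance between $\pi(B_m)$ and $\pi(B)$ is $2(\tr B-\tr B_m)$, which tends to zero. If $\calC_m^+\subset\calC_\infty$ denotes the data of positive semidefinite $m\times m$ matrices, then $\bigcup_m\calC_m^+$ is therefore dense in $\calC_\infty$.

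Let $\Phi_n$ be the section of Theorem~\ref{thm:main} through $A_n$. A positive semidefinite matrix vanishes on each row whose diagonal entry is zero. So for $n\ge m$, the map $\Phi_n$ sends $\calC_m^+$ to matrices supported in the leading $m\times m$ block. The Arzel\`a-Ascoli theorem and a diagonal argument give a subsequence converging on every $\calC_m^+$. Its limit $\Phi$ satisfies \eqref{eq:frob}--\eqref{eq:row} with $\omega=\lambda_1$.

By \eqref{eq:frob}, $\Phi$ extends to $\calC_\infty$ by continuity in the Hilbert-Schmidt norm, with the same estimates. Positivity, each eigenvalue and each diagonal entry pass to such limits, so the extension is a section. Finally, \eqref{eq:frob} shows that $\fnorm{\Phi_n(\pi(A_m))-A_n}\to0$ as $m\to\infty$, uniformly in $n\ge m$. Letting $n\to\infty$ along the subsequence, and then $m\to\infty$, gives $\Phi(\pi(A))=A$.
\end{proof}

\section{Growth of the H\"older Constant}\label{sec:lower}

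We now prove Theorem~\ref{thm:lower}. Ramsey's theorem forces a section to use almost the same projection on many different sets of coordinates. Changing one coordinate of such a set then shifts part of that projection by one position, and we show that some such shift changes it substantially.

On the complex space $\ell^2(\bbZ)$, define the isometries
\[
Se_j=e_{j+1},\qquad
J_ae_j=\begin{cases}e_j,&j<a,\\ e_{j+1},&j\ge a.\end{cases}
\]

\begin{proposition}\label{prop:shift}
Fix $2\le p<\infty$, and let $m$ be sufficiently large in terms of $p$. Let $P$ be an orthogonal projection on $\ell^2(\bbZ)$ with $P_{jj}=1/2$ for $1\le j\le m$ and $P_{jj}=0$ otherwise. Then
\[
\max_{1\le a\le m+1}\pnorm{J_aPJ_a^*-P}\ge\frac{(\log m)^{1/p}}{200}.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:shift}. The proposition applies in particular to real projections.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
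Put $m=2r$. For an $m$-element set $I\subset\{1,\dots,n\}$, let $d_I$ equal $1/2$ on $I$ and $0$ elsewhere. Then $d_I\prec\lambda$, and the projection $\Phi(\lambda,d_I)$ vanishes outside $I\times I$. Let $P_I$ be its $I\times I$ submatrix, with indices in increasing order.

Partition the compact set of $m\times m$ projections into finitely many classes of Frobenius diameter at most $1/400$, and color $I$ by the class of $P_I$. Ramsey's theorem \cite{Ramsey} states that, for a given $m$ and a given number of colors, every coloring of the $m$-element subsets of a sufficiently large set has an $(m+1)$-element set whose $m$-element subsets all have the same color. Choose $n_0$ accordingly, and relabel such a set as $\{1,\dots,m+1\}$, preserving its order.

Let $I_a=\{1,\dots,m+1\}\setminus\{a\}$ and $P=\Phi(\lambda,d_{I_{m+1}})$, extended by zeros to $\ell^2(\bbZ)$. The increasing bijection from $I_{m+1}$ to $I_a$ is implemented by $J_a$. Since $\pnorm{\cdot}\le\fnorm{\cdot}$,
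\[
\pnorm{\Phi(\lambda,d_{I_a})-J_aPJ_a^*}\le1/400\qquad(1\le a\le m+1).
\]
The maximum in Proposition~\ref{prop:shift} is attained at some $a\le m$, because $J_{m+1}PJ_{m+1}^*=P$. For this $a$ we have $\|d_{I_a}-d_{I_{m+1}}\|_1=1$ and
\[
\pnorm{\Phi(\lambda,d_{I_a})-\Phi(\lambda,d_{I_{m+1}})}
\ge\frac{(\log m)^{1/p}}{200}-\frac1{400}\ge\frac{(\log r)^{1/p}}{400}.\qedhere
\]
\end{proof}

\begin{remark}
For $p=2$ and $\bbF=\bbC$, the order $\sqrt{\log r}$ is exact on the diagonals $d_I$. Take every $P_I$ to be the circulant projection onto $r$ consecutive Fourier modes of $\bbZ/m\bbZ$. Its entries at cyclic distance $l\ge1$ have modulus at most $1/(2l)$. If $I$ and $I'$ differ in one element, then, apart from two rows and columns, the resulting matrices differ only in entries joining an interval of positions to its complement. At most $2l$ ordered pairs from the interval to its complement have cyclic distance $l$. The squared Frobenius distance is therefore $O(\sum_{l\le r}1/l)=O(\log r)$.
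\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have strengthened Schur-Horn continuity from a local correction of one matrix to a global H\"older section through it, for simultaneous changes of the eigenvalues and the diagonal. The estimates for entries and rows depend only on the width of the spectrum and the size of the change. No section has a Frobenius estimate of that form in all dimensions.

Two quantitative questions remain open. For projections of rank $r$, the best constant $C_r$ in $\fnorm E^2\le C_r\|\td-d\|_1$ that sections can achieve in all dimensions satisfies $c\log r\le C_r\le Cr$ for large $r$, with absolute constants $c,C>0$. We have not determined its order. We also do not know whether another construction can remove the logarithm from \eqref{eq:op}.

\appendix

\section{Proof of Proposition~\ref{prop:shift}}\label{app:shift}

A projection that almost commutes with $S$ is locally close to a convolution. We test it on one wave packet at each of about $\log m$ length scales, and show that each packet is partly carried out of a fixed window. The argument is motivated by the tension between translation invariance and locality at fractional filling, as in the Lieb-Schultz-Mattis theorem \cite{LSM}.

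\begin{proof}
Let $K$ be the maximum in the proposition. We may assume $K\le\log m$. The projection $P$ has rank $m/2$ and is supported on $\{1,\dots,m\}$, so $SPS^*=J_1PJ_1^*$. Using $[J_a,P]=(J_aPJ_a^*-P)J_a$, and the same identity for $S$, we obtain
\begin{equation}\label{eq:comm}
\pnorm{[S,P]}\le K,\qquad\pnorm{[J_a,P]}\le K\quad(1\le a\le m+1).
\end{equation}

\emph{Step 1: a window on which $P$ is nearly a convolution.}
Put $N=\lfloor m^{1/(5p)}\rfloor$. Since $[S,P]$ has rank at most $m$, H\"older's inequality gives
\[
\fnorm{[S,P]}^2\le m^{1-2/p}K^2\le mN^{-10}(\log m)^2 .
\]
The set $\{1,\dots,m\}$ contains at least $m/(2N)$ disjoint intervals of length $N$. On one of them,
\[
\sum_j\|[S,P]e_j\|_2^2\le2N^{-9}(\log m)^2\le N^{-8}
\]
when $m$ is large. Translate the indices so that this interval is $\{0,\dots,N-1\}$. Then \eqref{eq:comm} holds for $J_0$ and $J_N$. Let $\chi_-$ and $\chi_+$ be the coordinate projections onto $\{j<0\}$ and $\{j\ge N\}$.

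Put $u=Pe_0$, so that $\|u\|_2^2=1/2$. Telescoping gives
\begin{equation}\label{eq:telescope}
\|Pe_j-S^ju\|_2\le N^{-3}\qquad(0\le j<N).
\end{equation}
Define $v(j)=u(j)$ for $j\le0$ and $v(j)=\overline{u(-j)}$ for $j>0$. Then $v$ is finitely supported and $\|v\|_2\le1$. Since $\overline{u(j)}=P_{0j}$, the zeroth coordinate of \eqref{eq:telescope} gives $|u(j)-v(j)|\le N^{-3}$ for $0<j<N$. Let $T$ be the convolution operator $Te_j=S^jv$. We conclude that
\begin{equation}\label{eq:columns}
\|(I-\chi_+)(P-T)e_j\|_2\le2N^{-5/2}\qquad(0\le j<N).
\end{equation}
For all other $j$, this norm is at most $2$.

\emph{Step 2: a wave packet that is far from an eigenvector.}
For $N^{1/4}\le L\le N^{1/2}$ and $|z|=1$, put $\rho=1-1/L$ and $w=\rho z$, and define the unit vector
\[
k=\sqrt{1-\rho^2}\,\sum_{j\ge0}w^je_j .
\]
Below, $o(1)$ denotes a number or vector that tends to zero as $N\to\infty$, uniformly in $P$, $L$ and $z$. We have $\|\chi_+k\|_2=\rho^N\le\re^{-\sqrt N}$. From $Sk=w^{-1}(k-\sqrt{1-\rho^2}\,e_0)$ we get
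\begin{equation}\label{eq:packet}
Sk=\bar zk+o(1),\qquad S^*k=zk+o(1),\qquad J_0k=Sk,\qquad J_Nk=k+o(1).
\end{equation}
Also, by \eqref{eq:columns},
\begin{equation}\label{eq:PT}
\|(I-\chi_+)(P-T)k\|_2\le2N^{-3/2}+2L\rho^N=o(1).
\end{equation}

For fixed $L$, the function $h(z)=\langle Pk,k\rangle$ is continuous with values in $[0,1]$. Its mean over the circle is $(1-\rho^2)\sum_{j\ge0}\rho^{2j}P_{jj}$, which lies between $(1-\rho^{2N})/2$ and $1/2$. The arc $\{|z-1|\ge1\}$ occupies two thirds of the circle. If $h>3/4$ throughout this arc, the mean exceeds $1/2$. If $h<1/5$ throughout it, the mean is less than $7/15$. Both are impossible for large $N$. Since the arc is connected, we can fix $z$ with $|z-1|\ge1$ and $1/5\le h(z)\le3/4$. As $P$ is a projection,
\begin{equation}\label{eq:far}
\min_{c\in\bbC}\|Pk-ck\|_2=\sqrt{h(z)-h(z)^2}\ge2/5 .
\end{equation}

\emph{Step 3: part of $Pk$ lies outside the window.}
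Identify $e_j$ with the function $\zeta^j$ on the unit circle, with normalized measure. Then $T$ is multiplication by the real trigonometric polynomial $f=\sum_jv(j)\zeta^j$. The computation that follows is the standard one for the Garsia norm; see \cite[Chapter~VI]{Garnett}. We have
\[
k(\zeta)=\frac{\sqrt{1-\rho^2}}{1-w\zeta},\qquad\text{and we put}\qquad
b(\zeta)=\frac{\zeta-\bar w}{1-w\zeta}.
\]
The map $b$ is a diffeomorphism of the circle with $|b'|=|k|^2$. A change of variables shows that $(b^jk)_{j\in\bbZ}$ is an orthonormal basis. Its members with $j\ge0$ are analytic in the disc, so they lie in $\ker\chi_-$. Its members with $j<0$ lie in $\ran\chi_-$, because $\bar bk=\bar\zeta\bar k$ on the circle. The coefficients
\[
c_j=\langle Tk,b^jk\rangle=\int f|k|^2\,\bar b^{\,j}
\]
satisfy $c_{-j}=\overline{c_j}$, since $f$ is real. Therefore
\[
\|Tk-c_0k\|_2^2=2\sum_{j<0}|c_j|^2=2\|\chi_-Tk\|_2^2 .
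\]
Moreover $|c_0|\le\|Tk\|_2\le L$, so $c_0\chi_+k=o(1)$. Combining these facts with \eqref{eq:PT} and \eqref{eq:far},
\begin{align}
\tfrac25\le\|Pk-c_0k\|_2
&\le\|(I-\chi_+)(Tk-c_0k)\|_2+\|\chi_+Pk\|_2+o(1)\notag\\
&\le\sqrt2\,\|\chi_-Pk\|_2+\|\chi_+Pk\|_2+o(1).\label{eq:leak}
\end{align}

\emph{Step 4: the commutators detect this part.}
Put $E_1=[J_0,P]$ and $E_2=[S^*J_N,P]$. By \eqref{eq:comm}, $\pnorm{E_1}\le K$ and $\pnorm{E_2}\le2K$. Since $\chi_-J_0=\chi_-$ and $\chi_+S^*J_N=\chi_+$, the relations \eqref{eq:packet} give
\[
\chi_-E_1k=(1-\bar z)\chi_-Pk+o(1),\qquad
\chi_+E_2k=(1-z)\chi_+Pk+o(1).
\]
Because $|1-z|\ge1$, inequality \eqref{eq:leak} implies $\sqrt2\|E_1k\|_2+\|E_2k\|_2\ge2/5-o(1)$. By the Cauchy-Schwarz inequality, for large $N$,
\begin{equation}\label{eq:onescale}
\|E_1k\|_2^2+\|E_2k\|_2^2\ge1/20 .
\end{equation}

\emph{Step 5: summing over scales.}
Let $L$ run through the powers of $4$ in $[N^{1/4},N^{1/2}]$, and let $k_L$ be the packet chosen in Step 2. The number $q$ of these scales is at least $(\log m)/(30p)$ for large $m$. If $L<L'$ and $\rho'=1-1/L'$, then
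\[
|\langle k_L,k_{L'}\rangle|\le\frac{\sqrt{(1-\rho^2)(1-\rho'^2)}}{1-\rho\rho'}\le2\sqrt{L/L'} .
\]
Thus the Gram matrix of the packets has absolute row sums at most $5$. The operator $V:\bbC^q\to\ell^2(\bbZ)$ with columns $k_L$ consequently satisfies $\onorm V^2\le5$. The operators $E_1$ and $E_2$ do not depend on $L$. Summing \eqref{eq:onescale} and applying H\"older's inequality to operators of rank at most $q$, we find
\[
\frac q{20}\le\fnorm{E_1V}^2+\fnorm{E_2V}^2
\le5q^{1-2/p}\bigl(\pnorm{E_1}^2+\pnorm{E_2}^2\bigr)\le25q^{1-2/p}K^2 .
\]
Finally, $(30p)^{1/p}\le\sqrt{60}$ for $p\ge2$, so
\[
K\ge\frac{q^{1/p}}{\sqrt{500}}\ge\frac{(\log m)^{1/p}}{\sqrt{30000}}\ge\frac{(\log m)^{1/p}}{200}.\qedhere
\]
\end{proof}

\end{document}
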